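\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Tap the Past: Delayed Recurrences Are Near-Optimal Decoders for Every Long Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toeplitz Neural Networks \cite{qin} mix tokens with a long convolution. Moreno, Mei and Walters \cite{ski} accelerate them by assuming a sparse plus low rank structure, and report that the gain disappears for causal models. We determine which kernels can be applied causally with little memory and few reads, and which architecture does so. Consider any algorithm that keeps $b$ bits of state and reads $m$ input tokens per step on average. It may be nonlinear, time-varying and randomized, and it may choose its reads adaptively. Suppose it applies a given convolution to Gaussian input with root mean square error $\varepsilon$. We prove that a diagonal linear time-invariant recurrence with $\tilde O(b/\eta^2)$ states, fed through $\tilde O(m/\eta^2)$ fixed delays, achieves error $(1+\eta)\varepsilon$. The hidden factors are polylogarithmic in the length, the number of channels and the inverse relative error. The recurrence can be found from the kernel alone by singular value decompositions and convex programming. This gives the memory--read tradeoff of every individual kernel up to polylogarithmic factors, whereas the classical time--space tradeoffs for convolution describe the hardest kernels.
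\end{abstract}

\section{Introduction}

Long convolutions are a standard alternative to self-attention \cite{qin,hyena}. The fast Fourier transform (FFT) applies a kernel of length $n$ in $O(n\log n)$ operations, but it needs a workspace as large as the sequence. When tokens are generated one at a time, two costs matter: the state carried from step to step, and the number of earlier tokens fetched at each step. State space models and linear attention \cite{dss,mamba,linattn} rely on the first resource. Windowed and strided attention \cite{child} rely on the second.

Moreno, Mei and Walters \cite{ski} observed that the kernels learned by Toeplitz Neural Networks (TNNs) are rough near lag zero and smooth elsewhere. They model the Toeplitz matrix as a short filter plus a low rank term, and apply the latter by structured kernel interpolation (SKI). Their work leaves two questions: 1) the decomposition is an assumption, so other kernels might be just as cheap for other reasons; 2) they find that causal masking removes its advantage, so it is unclear what the right causal structure is. One might hope that gating, a nonlinear state update, or reads that depend on the content would bring many more kernels within reach.

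We show that these devices save at most polylogarithmic factors, for every kernel. The structure that is both necessary and sufficient is a small change to the one in \cite{ski}: the sparse filter must be allowed to \emph{feed} the recurrence. We call the result a tapped model. Apart from a few isolated lags, its kernel is a piecewise sum of exponentials. The number of pieces is the number of reads, and the number of exponentials, which the pieces share, is the size of the state.

Our contributions are: 1) a simulation theorem that replaces any bounded-state algorithm for a multichannel convolution by a tapped model, nearly preserving the state, the reads and the error at the same time; 2) a procedure that finds this model without knowing the algorithm; 3) a characterization of the kernels that admit polylogarithmic state and reads, with examples showing that the tradeoff can take different shapes. Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} defines the models and the procedure. Section \ref{sec:theory} states the results, Section \ref{sec:examples} applies them, and Section \ref{sec:conclusion} discusses their limits. Proofs are in the appendix.

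\section{Related}\label{sec:related}

Closest to our result are time--space tradeoffs for linear algebra. Tompa \cite{tompa} proved that convolution requires time $\times$ space $=\Omega(n^2)$ for straight-line programs. Yesha \cite{yesha} and Abrahamson \cite{abrahamson} proved bounds of this kind for adaptive algorithms, using the method of Borodin and Cook \cite{bc}. These results concern exact computation, either on hard instances or under a rank hypothesis on the matrix. We borrow their idea of cutting a run into windows and taking a union bound over the state. What we add is a converse: whenever a cheap approximate algorithm exists, the kernel has a structure that yields a linear algorithm of nearly the same cost. The conclusion is similar in spirit to the linearization of turnstile streaming algorithms \cite{lnw}, where the input cannot be read again.

Model reduction treats recurrences that never revisit a token. Hankel singular values govern that case \cite{aak,glover}, and \cite{laughing,etsc} convert trained long convolutions into such recurrences. Structured low rank approximation is studied for positive semidefinite Toeplitz matrices in \cite{klmms} and for positive semidefinite Hankel matrices in \cite{kms}. Our frequency bins play the role of the buckets in \cite{klmms}. Dvir and Liu \cite{dl} showed that every Toeplitz matrix is the sum of a matrix of rank $o(n)$ and one with $n^{o(1)}$ entries per row. Their summands are not Toeplitz, so time-varying competitors have to be taken seriously.

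Memory lower bounds for recurrent models are known for particular tasks such as copying and recall \cite{jelassi,based}. With a writable memory of linear size, every convolution can be computed online in polylogarithmic time per token \cite{fs}, and \cite{cj} gives a logarithmic lower bound in that setting. Tapped models themselves are classical. They include filtering by repeated integration \cite{heckbert} and tail-canceling recursive filters \cite{ws}. To our knowledge, their optimality among all algorithms has not been shown before.

\section{Modeling Approach}\label{sec:model}

Section \ref{sec:prelim} defines the algorithms that we compete against. Section \ref{sec:tapped} defines tapped models, and Section \ref{sec:fit} explains how to fit one.

\subsection{Preliminaries: Convolutions and Decoders}\label{sec:prelim}

Fix a kernel $t=(t_0,\dots,t_{n-1})$ with $t_a\in\R^{d\times d}$, and write $\norm{t}^2=\sum_a\norm{t_a}_F^2$. The causal Toeplitz operator of a TNN is the case of diagonal $t_a$. The input consists of a prompt $x_{-n},\dots,x_{-1}\in\R^d$ and new tokens $x_0,\dots,x_{n-1}\in\R^d$. The target is
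\[
y_i=(t*x)_i=\sum_{a=0}^{n-1}t_a x_{i-a},\qquad 0\le i<n .
\]

\begin{definition}\label{def:decoder}
Let $m,b\ge1$ be integers. An \textbf{$(m,b)$-decoder} has a state in $\{0,1\}^b$, which starts as an arbitrary function of the prompt. At step $i$ it reads some of $x_{-n},\dots,x_i$, one after another and each at most once. Each address, and the decision to stop, is a function of $i$, the state, and the tokens already read in this step. The output $\hat y_i$ and the next state are functions of the same data. All functions are arbitrary measurable maps, and may depend on $t$ and on a random seed. When the tokens are independent $\mathcal N(0,\Id)$, the expected total number of reads must be at most $mn$. The decoder has \textbf{error} $\varepsilon$ if, for these tokens,
\[
\frac1n\sum_{i=0}^{n-1}\E\norm{\hat y_i-y_i}^2\le\varepsilon^2 .
\]
A \textbf{linear $(m,b)$-decoder} instead keeps $b$ exact real numbers. Its addresses are fixed in advance and its maps are linear and deterministic. Both may vary with $i$.
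\end{definition}

Computation within a step is free, and a read returns a whole token exactly. Finite precision gated or selective recurrences are therefore decoders, alone or combined with windowed or strided attention to the input. An arbitrary sparse causal matrix plus a causally masked low rank matrix is a linear decoder. Anything written down for use at a later step counts toward $b$.

\subsection{Tapped Models}\label{sec:tapped}

\begin{definition}
A \textbf{tapped model} with $p$ taps and $r$ states consists of distinct delays $\tau_1,\dots,\tau_p\in\{0,\dots,n\}$, a diagonal $\mathbf\Lambda\in\Cx^{r\times r}$ with entries of modulus at most $1$, and matrices $\mathbf S_j\in\R^{d\times d}$, $\mathbf B_j\in\Cx^{r\times d}$, $\mathbf C\in\Cx^{d\times r}$. It runs Algorithm \ref{alg:run}.
\end{definition}

\begin{algorithm}[h]
\caption{Causal Token Mixing with a Tapped Model}\label{alg:run}
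\begin{algorithmic}
\State \textbf{Given} tokens $x_i$, taken to be $0$ for $i<-n$, and $s_{-n-1}=0$
\For{$i=-n,\dots,n-1$}
\State $s_i\gets\mathbf\Lambda s_{i-1}+\sum_j\mathbf B_jx_{i-\tau_j}$
\State $\hat y_i\gets\sum_j\mathbf S_jx_{i-\tau_j}+\re(\mathbf Cs_i)$
\EndFor
\end{algorithmic}
\end{algorithm}

The kernel of the model is
\[
t'_a=\sum_{j:\tau_j=a}\mathbf S_j+\re\sum_{j:\tau_j\le a}\mathbf C\mathbf\Lambda^{a-\tau_j}\mathbf B_j .
\]
If $t'$ is supported in $[0,n)$, the error of the model is $\norm{t-t'}$. Feeding a state with pole $\lambda$ by weight $1$ at delay $a_0$ and weight $-\lambda^{a_1-a_0}$ at delay $a_1$ produces $\lambda^{a-a_0}$ on $[a_0,a_1)$ and zero elsewhere. One state can serve any number of such intervals.

The delays at the input of the recurrence are essential. The moving sum $t_0=\dots=t_{n-1}=1$ needs two taps and one state. Reproducing it by a $p$-tap filter \emph{plus} an undelayed time-invariant recurrence with $r$ states requires $p+r\ge n$, because an impulse response of order $r$ that is eventually zero vanishes from lag $r$ on.

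\subsection{Fitting a Tapped Model}\label{sec:fit}

Throughout,
\[
L=\big\lceil\log_2\big(2nd(1+\norm t/\varepsilon)\big)\big\rceil ,
\]
and $\lesssim$ and $O(\cdot)$ hide absolute constants. Let $N$ be the power of two in $[2n,4n)$. We pad $t$ with zeros and work with kernels $f:\Z_N\to\Cx^{d\times d}$. Their Fourier transforms are $\hat f(\omega)=\sum_af_ae^{-\ii\omega a}$ for $\omega\in\frac{2\pi}N\Z_N$. We write $[f]$ for the $d\times Nd$ matrix that has the $f_a$ side by side, and $\norm\cdot_2$, $\norm\cdot_*$ for the spectral and nuclear norms.

A \emph{scale} is a power of two $\ell\le n$, and it is \emph{fine} if $32L\ell<n$. There are at most $L$ scales. At scale $\ell$ the lags are cut into \emph{slots} $I=[j\ell,(j+1)\ell)$, and the frequencies into $\ell$ \emph{bins} $\beta=[2\pi j/\ell,2\pi(j+1)/\ell)$. Let $Q_\beta$ be the Fourier projection onto $\beta$. The \emph{width} of a kernel $g$ is $\sum_\beta\rank[Q_\beta g]$. We identify a set $A$ of slots with its union, but $|A|$ counts slots. The set $A^+$ consists of the slots within cyclic distance $32L\ell$ of $A$, so $|A^+|\lesssim L|A|$.

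Slots will become taps, and width will become states. At each scale we therefore look for a kernel of small width that matches the target outside a few slots. Lemma \ref{lem:cutoff} gives a smooth splitting $t=\sum_\beta t_\beta$ into bands. For orthogonal projections $\Pi_\beta$ of $\Cx^d$, the unexplained energy is
\[
Z(A,\Pi)=\sum_{I\notin A}\sum_\beta\norm{(\Id-\Pi_\beta)t_\beta\one_I}^2 .
\]
Algorithm \ref{alg:fit} first makes $Z$ small at each scale and then reconciles the scales. The numbers $c_1,c_2,c$ are large absolute integers, chosen in this order.

\begin{algorithm}[h]
\caption{Fitting a Tapped Model to a Kernel}\label{alg:fit}
\begin{algorithmic}
\State \textbf{Given} kernel $t$, budgets $m,b$, error $\varepsilon$, slack $\eta$
\State If $n\le c\,mL^7/\eta^2$, return $t$ itself, with $n$ taps and no state.
\For{each fine scale $\ell$}
\State $A\gets\emptyset$, and $\Pi_\beta\gets0$ for all $\beta$
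\While{$Z(A,\Pi)>4c_1L\varepsilon^2$}
\State Add to $A$ the $c_1mL^2$ slots that contribute most to $Z$.
\State Pool the nonzero singular values of the matrices $[(\Id-\Pi_\beta)t_\beta\one_{A^c}]$ over all $\beta$.
\State For the $c_1b$ largest, add the left singular vector to the range of its $\Pi_\beta$.
\EndWhile
\State $g_\ell\gets\sum_\beta\Pi_\beta t_\beta$ and $u_\ell\gets(t-g_\ell)\one_{A^+}$
\EndFor
\State Find $h$ with $\norm{h-t}\le\varepsilon$ such that, at each fine scale, $h=u_\ell+g_\ell+u'_\ell+g'_\ell$ with
\begin{equation}\label{eq:convex}
\sum_I\norm{u'_\ell\one_I}\le c_2\varepsilon\sqrt{mL^5},\qquad\sum_\beta\norm{[Q_\beta g'_\ell]}_*\le c_2\varepsilon\sqrt{bL^3}.
\end{equation}
\State Keep the largest slots of $u'_\ell$ and the largest singular values of the $[Q_\beta g'_\ell]$.
\State Return the model assembled from these in Appendix \ref{app:glue}.
\end{algorithmic}
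\end{algorithm}

\section{Theory}\label{sec:theory}

Section \ref{sec:main} gives the simulation theorem. Section \ref{sec:char} shows that tapped models are themselves decoders, which turns the theorem into a characterization.

\subsection{Every Decoder Can Be Replaced by a Tapped Model}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that $t$ has an $(m,b)$-decoder, or a linear $(m,b)$-decoder, with error $\varepsilon>0$. For every $0<\eta\le1$ there is a tapped model with
\[
p\le c\,\frac{mL^7}{\eta^2}\ \text{ taps}\qquad\text{and}\qquad r\le c\,\frac{bL^6}{\eta^2}\ \text{ states}
\]
whose kernel $t'$ is supported in $[0,n)$ and satisfies $\norm{t-t'}\le(1+\eta)\varepsilon$. Algorithm \ref{alg:fit} finds such a model. It uses polynomially many Fourier transforms and singular value decompositions and one convex feasibility problem, all of size polynomial in $n,d,L$.
\end{theorem}
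\begin{proof}
See Appendix \ref{app:main}, which uses Appendices \ref{app:info} and \ref{app:tf}.
\end{proof}

Nothing is assumed about the kernel. The number of taps does not depend on $b$, and the number of states does not depend on $m$. Both are totals over all channels, so nonlinear sharing of memory between channels does not help either.

The proof has three steps. First, in a window of outputs, the tokens that the decoder does not read can reach the output only through $b$ bits. At every scale this forces $t$ to be near a kernel of width $\tilde O(b)$ outside $\tilde O(m)$ slots. Using this directly would pay the error $\varepsilon$ once per scale. Second, we pass to the kernel $h$ obtained by regressing the decoder's output on its input, as in Bussgang's decomposition \cite{bussgang}. It is within $\varepsilon$ of $t$, and it has the same structure to much higher accuracy, so $\varepsilon$ is paid only once. Third, we describe each lag at the largest scale where it is not exceptional. Only children of exceptional slots are then used, and there are few of them.

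\subsection{Which Kernels Are Cheap}\label{sec:char}

\begin{proposition}\label{prop:bits}
Take a tapped model with $p,r\ge1$. Suppose the entries of $\mathbf C$ are bounded by $M\ge2$ and those of the $\mathbf B_j$ by $M\xi$. Then some $(p,O(r\log(Mndr)))$-decoder reproduces its outputs with root mean square error at most $\xi$. For the model of Theorem \ref{thm:main}, $O(rL)$ bits suffice for $\xi=\varepsilon/n$.
\end{proposition}

Thus a budget $(m,b)$ that any decoder achieves at error $\varepsilon$ is achieved by a rounded tapped model at error $(1+\eta+1/n)\varepsilon$, once both budgets are multiplied by $O(L^7/\eta^2)$. At high accuracy, the Gaussian input also plays no special role.

\begin{corollary}\label{cor:char}
Fix $d$, and consider a sequence of kernels of length $n\to\infty$ with $\norm t=1$. The following are equivalent.
\begin{enumerate}
\item For every $k>0$ there are decoders with error $n^{-k}$ and with $m,b$ polylogarithmic in $n$.
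\item For every $k>0$ there are tapped models with polylogarithmically many taps and states, polynomially bounded entries, and kernels supported in $[0,n)$, such that $\sum_a\norm{t_a-t'_a}_F\le n^{-k}$.
\end{enumerate}
The models in (2) satisfy $\norm{t*x-t'*x}\le n^{-k}\norm x$ for every input $x$.
\end{corollary}

Finally, one ingredient of the proof gives a lower bound that is easy to apply and loses no logarithms. At scale $\ell$ let
\[
\alpha_\ell(f)=\max_I\norm{f\one_I},\qquad\gamma_\ell(f)=\max_\beta\norm{[Q_\beta f]}_2 .
\]

\begin{proposition}\label{prop:lower}
If $\norm t=1$ and $t$ has an $(m,b)$-decoder with error $1/2$, then $m\,\alpha_\ell(t)^2+b\,\gamma_\ell(t)^2\gtrsim1$ at every scale $\ell$.
\end{proposition}
\begin{proof}[Proofs]
See Appendix \ref{app:rest}.
\end{proof}

\section{Examples}\label{sec:examples}

We report no experiments. We instead work out the kernels of \cite{ski} and two kernels whose tradeoffs have different shapes.

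\subsection{Time-Warped Kernels}

The smooth kernel in \cite{ski} is $\mathrm{RPE}_l(\lambda^a)$ at lag $a\ge1$ in channel $l$, where $\mathrm{RPE}_l$ interpolates linearly on a grid. Let the channels share a grid with $G$ cells. Since $\lambda^a$ is monotone, the lags split into at most $G$ intervals, and on each of them the kernel is a combination of $1$ and $\lambda^a$. Together with a short filter of length $m_0$, this is exactly a tapped model with at most $G+1+m_0$ taps and two states per channel, with poles $1$ and $\lambda$. It can be applied causally and without interpolation error in $O(nd(G+m_0))$ operations. A prefix scan \cite{blelloch} does this in logarithmic parallel depth.

\subsection{Flat Kernels and Combs}

Let $d=1$. Expanding each slot in its own discrete Fourier basis writes any kernel as a tapped model with $\lceil n/\ell\rceil+1$ taps and $\ell$ states. This cannot be improved in general. For $n$ a power of two, the normalized Rudin--Shapiro sequence has $|t_a|=n^{-1/2}$ and $|\hat t|^2\le2$ \cite{rudin}. Hence $\alpha_\ell^2=\ell/n$ and $\gamma_\ell^2\le2/\ell$. Either $b\gtrsim n$, or we can take $\ell$ to be a large constant times $b$ in Proposition \ref{prop:lower}. In both cases $mb\gtrsim n$.

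Now let $n=q^2$ with $q$ a power of two, and let $t_a=q^{-1/2}$ when $q$ divides $a$ and $t_a=0$ otherwise. This kernel sums down a column of a raster-scanned image. Here $\alpha_q^2=\gamma_q^2=1/q$, so $m+b\gtrsim q$. The kernel is a tapped model with $q$ taps and no state, and also one with two taps and $q$ states. Either resource suffices alone, but a little of each does not.

\section{Conclusion}\label{sec:conclusion}

For a fixed convolution, a diagonal recurrence fed by fixed delays uses nearly the least possible state and nearly the fewest possible reads. The observation of \cite{ski} that kernels are rough at a few lags and simple elsewhere is, in a multiscale form, a necessary condition for cheap decoding.

The result has limits. The logarithmic factors are too large to give useful constants at current sequence lengths, and we do not know how many are needed. The factor $1+\eta$ is for white Gaussian input, and our passage to arbitrary inputs loses a factor $\sqrt n$ in the error. We count state and reads, not arithmetic. Finally, the theorem is about one convolution with a read-only input. Intermediate results cached by a deep network count as state, and it does not limit what nonlinear models can do on other tasks.

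\appendix

\section{What a Decoder Can Do in One Window}\label{app:info}

Add independent Gaussian dummy tokens, so that $x$ is indexed by $\Z_N$. The targets $y_0,\dots,y_{n-1}$ are then entries of the cyclic convolution $t*x$.

A \emph{query procedure} reads tokens adaptively and outputs a vector determined by what it has read. Given what it has read, the remaining tokens are independent standard Gaussians. A \emph{$b$-bit procedure} is a family of $2^b$ query procedures, with outputs $z_\sigma$ and read sets $J_\sigma$, together with an arbitrary measurable selector $\sigma(x)$. Its output is $z=z_{\sigma(x)}$ and its read set is $J=J_{\sigma(x)}$. We allow an independent seed. The tail and moment bounds below hold for each value of the seed, and hence on average. A \emph{linear procedure} has a fixed read set $J$ and output $z=Hx$, where $\rank H_{J^c}\le b$. Here $H_{J^c}$ is $H$ with the block columns in $J$ set to zero.

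A \emph{window} $W$ is an interval of steps in $[0,n)$. A decoder produces $\hat y_W$ by a $b$-bit procedure, whose selector is the state at the start of $W$. A linear decoder produces it by a linear procedure. We write $J_W$ for the read set. Both properties persist if we read a further fixed set of tokens and apply a linear map to these tokens and the output. The next two lemmas hold for both kinds of procedure.

\begin{lemma}\label{lem:rank}
Let $G$ be a real matrix. Suppose $\E\norm{z-Gx}^2\le\Delta$ and $\E|J|\le q$, where $\Delta,q>0$. Then there is a set $J_0$ with $|J_0|\le3q$ such that $G_{J_0^c}$ is within squared Frobenius distance $12\Delta$ of a matrix of rank at most $k=4b+8$.
\end{lemma}
\begin{proof}
For a linear procedure take $J_0=J$ and the matrix $H_{J^c}$. For a $b$-bit procedure, suppose that no such set exists. Fix $\sigma$ and condition on a run with $|J_\sigma|\le3q$. Let $\mu_1\ge\mu_2\ge\cdots$ be the squared singular values of $G_{J_\sigma^c}$, multiplied by $k/(12\Delta)$. Then $\sum_{j>k}\mu_j>k$.

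It follows that $\prod_j(1+\mu_j)\ge2^k$. If $\mu_k\ge1$, the first $k$ factors suffice. Otherwise use $1+\mu\ge2^\mu$ on $[0,1]$ for the remaining factors.

For a standard Gaussian $\zeta$ and real $v$ we have $\E e^{-(\sqrt\mu\zeta-v)^2/2}\le(1+\mu)^{-1/2}$. So the conditional expectation of $\exp(-k\norm{z_\sigma-Gx}^2/(24\Delta))$ is at most $2^{-k/2}$. Markov's inequality gives
\[
\Pr\big(\norm{z_\sigma-Gx}^2\le3\Delta,\ |J_\sigma|\le3q\big)\le e^{k/8}2^{-k/2}=(\sqrt e/4)^{b+2}\le2^{-b-2}.
\]
Summing over $\sigma$, the event $\{\norm{z-Gx}^2\le3\Delta,\ |J|\le3q\}$ has probability at most $1/4$. The hypotheses and Markov's inequality give it probability at least $1/3$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:corr}
Let $\Phi$ have block columns $\Phi_j$ with $\norm{\Phi_j}_F\le\alpha$. Then
\[
|\E\re\langle z,\Phi x\rangle|\lesssim(\E\norm z^2)^{1/2}\Big(\alpha\sqrt{\E|J|}+\sqrt b\,\norm\Phi_2\Big).
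\]
Here $z$ and $\Phi$ may be complex.
\end{lemma}
\begin{proof}
Stacking real and imaginary parts reduces to the real case without increasing either norm of $\Phi$. For a linear procedure the left side is $|\langle H,\Phi\rangle|$. The columns in $J$ contribute at most $\norm H_F\,\alpha\sqrt{|J|}$, and the others at most $\sqrt b\,\norm H_F\norm\Phi_2$.

For a $b$-bit procedure, scale so that $\norm\Phi_2=1$. For random variables $X_\sigma$ that are bounded below, Jensen's inequality gives
\begin{equation}\label{eq:select}
\E X_{\sigma(x)}\le\ln\sum_\sigma\E e^{X_\sigma}.
\end{equation}

We bound the contribution of the tokens that are read by the method of mixtures \cite{dkl,aps}. Put $Y_\sigma=\sum_{j\in J_\sigma}\Phi_jx_j$ and $V_\sigma=\sum_{j\in J_\sigma}\Phi_j\Phi_j^\top\preceq\Id$. Revealing the tokens one at a time shows that $\E\exp(\langle w,Y_\sigma\rangle-\frac12w^\top V_\sigma w)=1$ for each fixed $w$. Integrating over $w\sim\mathcal N(0,\Id)$,
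\[
\E\Big[\det(\Id+V_\sigma)^{-1/2}\exp\big(\tfrac12Y_\sigma^\top(\Id+V_\sigma)^{-1}Y_\sigma\big)\Big]=1 .
\]
Now $\Id+V_\sigma\preceq2\Id$ and $\ln\det(\Id+V_\sigma)\le\operatorname{tr}V_\sigma\le\alpha^2|J_\sigma|$. Hence $\E\exp(\norm{Y_\sigma}^2/4-\alpha^2|J_\sigma|/2)\le1$. By \eqref{eq:select},
\[
\E\norm{Y_{\sigma(x)}}^2\le2\alpha^2\E|J|+3b .
\]

For the other tokens put $\zeta_\sigma=\langle z_\sigma/\norm{z_\sigma},\Phi x-Y_\sigma\rangle$, with $\zeta_\sigma=0$ if $z_\sigma=0$. Given the run of procedure $\sigma$, this is a centered Gaussian of variance at most $1$. So $\E e^{\zeta_\sigma^2/4}\le\sqrt2$, and \eqref{eq:select} gives $\E\zeta_{\sigma(x)}^2\le3b+2$. Finally $|\langle z,\Phi x\rangle|\le\norm z(\norm{Y_{\sigma(x)}}+|\zeta_{\sigma(x)}|)$, and we apply Cauchy--Schwarz.
\end{proof}

\section{Slots and Bins}\label{app:tf}

Fix a scale $\ell$. Assume $L\ge2$, and put $R=16L\ell$ and $\delta=2^{-6L}$. The \emph{spectrum} of a sequence is the support of its Fourier transform. A summable filter on $\Z$ acts on sequences on $\Z_N$ by convolution.

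\begin{lemma}\label{lem:cutoff}
\emph{(a)} There are filters $\psi_\beta$ on $\Z$ with $\hat\psi_\beta\ge0$ and $\sum_\beta\hat\psi_\beta=1$, with spectrum within distance $1/\ell$ of $\beta$, and with $\sum_{|a|>R}|\psi_\beta(a)|\le\delta/\ell$. The matrix $(\psi_\beta(a))_{\beta,a}$ has spectral norm at most $\ell^{-1/2}$.

\emph{(b)} For every set $A$ of slots there is $\chi_A:\Z_N\to[0,1]$ with spectrum in $[-1/\ell,1/\ell]$ such that $\chi_A\le\delta$ on $A$ and $\chi_A\ge1/2$ outside $A^+$.
\end{lemma}
\begin{proof}
Let $\Theta$ be a sum of $8L$ independent variables uniform on $[-1/(8L\ell),1/(8L\ell)]$, and let
\[
\kappa_a=\E e^{\ii a\Theta}=\left(\frac{\sin(a/(8L\ell))}{a/(8L\ell)}\right)^{8L}.
\]
Then $\kappa\ge0$, $\kappa_0=1$, and $\kappa$ has spectrum in $[-1/\ell,1/\ell]$. Comparison with an integral gives
\[
\sum_{|a|>R}\kappa_a\le\frac{2R\,2^{-8L}}{8L-1}\le8\ell\,2^{-8L}\le\delta .
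\]

For (a) take $\psi_\beta(a)=\kappa_a\frac1{2\pi}\int_\beta e^{\ii\omega a}d\omega$. Then $\hat\psi_\beta(\omega)=\Pr(\omega-\Theta\in\beta \bmod 2\pi)$ and $|\psi_\beta(a)|\le\kappa_a/\ell$. This gives all claims but the last. For the last, Jensen's inequality gives
\[
\Big\lVert\sum_\beta v_\beta\psi_\beta\Big\rVert^2\le\frac1{2\pi}\int\sum_\beta|v_\beta|^2\hat\psi_\beta=\frac1\ell\sum_\beta|v_\beta|^2 .
\]

For (b) let $F$ be the set of lags within distance $R$ of $A$, and take $\chi_A=1-(\kappa*\one_F)/\sum_a\kappa_a$. The tail bound gives $\chi_A\le\delta$ on $A$, and $\chi_A\ge1-\delta$ at distance more than $2R$ from $A$.
\end{proof}

We define $t_\beta=\psi_\beta*t$. Then $\sum_\beta t_\beta=t$ and $\sum_\beta\norm{t_\beta}^2\le\norm t^2$. The spectrum of $\chi_At_\beta$ lies within $2/\ell$ of $\beta$, so each frequency belongs to at most three of these spectra.

The next lemma follows Gallagher's proof of the large sieve \cite{gallagher}.

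\begin{lemma}\label{lem:sieve}
\emph{(a)} If a vector-valued $f$ on $\Z_N$ has spectrum within $2/\ell$ of one bin, then $\sum_I\ell\max_{a\in I}\norm{f_a}^2\le180\norm f^2$.

\emph{(b)} Let $\varphi$ be a kernel, $W$ a window of length at most $\ell$, and $\Phi$ the matrix of $x\mapsto(\varphi*x)_W$. Then $\norm{\Phi_j}_F^2\le2\alpha_\ell(\varphi)^2$ for all $j$, and $\norm\Phi_2^2\lesssim\ell\,\gamma_\ell(\varphi)^2$.
\end{lemma}
\begin{proof}
(a) After modulating by the left endpoint of the bin, the spectrum lies in $[-3\pi/\ell,3\pi/\ell]$. The difference $\nabla f_a=f_{a+1}-f_a$ then satisfies $\norm{\nabla f}\le(3\pi/\ell)\norm f$. For $a,a'\in I$ we have $\norm{f_a}^2\le2\norm{f_{a'}}^2+2\ell\norm{(\nabla f)\one_I}^2$. Sum over $a'\in I$ and then over $I$, and use $2+18\pi^2<180$.

(b) A block column lists $\varphi$ on at most $\ell$ consecutive lags, which meet at most two slots. For the spectral norm, translate $W$ into $[0,\ell)$. Take $v=(v_i)_{i\in W}$ and let $\hat v(\theta)=\sum_iv_ie^{-\ii\theta i}$ for real $\theta$. By Parseval,
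\[
\norm{v^*\Phi}^2=\frac1N\sum_\omega\norm{\hat v(\omega)^*\hat\varphi(\omega)}^2 .
\]
A fixed $w\in\Cx^d$ satisfies $\frac1N\sum_{\omega\in\beta}\norm{w^*\hat\varphi(\omega)}^2\le\gamma_\ell(\varphi)^2\norm w^2$. For $\theta\in\beta$ write $\hat v(\omega)=\hat v(\theta)+\int_\theta^\omega\hat v'$. By Minkowski's inequality, the bin $\beta$ contributes at most
\[
\gamma_\ell(\varphi)^2\Big(\norm{\hat v(\theta)}+\int_\beta\norm{\hat v'}\Big)^2\le2\gamma_\ell(\varphi)^2\Big(\norm{\hat v(\theta)}^2+\frac{2\pi}\ell\int_\beta\norm{\hat v'}^2\Big).
\]
Average over $\theta\in\beta$ and sum over $\beta$. The claim follows from $\int_0^{2\pi}\norm{\hat v}^2=2\pi\norm v^2$ and $\int_0^{2\pi}\norm{\hat v'}^2\le2\pi\ell^2\norm v^2$.
\end{proof}

\begin{lemma}\label{lem:cheb}
Each bin $\beta$ contains real numbers $\omega_{\beta,1},\dots,\omega_{\beta,6L}$, with weight functions $|w_{\beta,\nu}|\le2$ on $\beta$, such that
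\[
\Big|e^{\ii\omega a}-\sum_\nu w_{\beta,\nu}(\omega)e^{\ii\omega_{\beta,\nu}a}\Big|\le\delta\qquad(\omega\in\beta,\ 0\le a<\ell).
\]
\end{lemma}
\begin{proof}
Interpolate in $\omega$ at the $D=6L$ Chebyshev nodes of $\beta$. The Lagrange remainder, applied to real and imaginary parts, is at most $4(\pi/2)^D/D!\le2^{-D}$. Rescaled to $[-1,1]$, the weight of the node $\xi_\nu$ is $\frac1D\big(1+2\sum_{j=1}^{D-1}T_j(\xi_\nu)T_j(\xi)\big)$, where $T_j$ are the Chebyshev polynomials. It is at most $2$ in absolute value.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By the first line of Algorithm \ref{alg:fit}, we may assume that $m<n$, that $\eta>1/n$, and that $n$, and hence $L$, exceeds any fixed constant. Write $e=\hat y-y$. In Appendices \ref{app:coarse}--\ref{app:fine} we fix a fine scale $\ell$, so that $2R+1\le n$.

\subsection{The Kernel Has Small Width Outside a Few Slots}\label{app:coarse}

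\begin{lemma}\label{lem:coarse}
There are $A^*$ and $\Pi^*$ with $|A^*|\le c_1mL^2$, $\sum_\beta\rank\Pi^*_\beta\le c_1b$ and $Z(A^*,\Pi^*)\le c_1L\varepsilon^2$.
\end{lemma}
\begin{proof}
There are at least $n/(4R+2)$ disjoint windows of length $2R+1$. Over them, the quantities $\E\norm{e_W}^2/\varepsilon^2+\E|J_W|/m$ sum to at most $2n$. So some window $W=[i_0-R,i_0+R]$ has $\E\norm{e_W}^2\le4|W|\varepsilon^2$ and $\E|J_W|\le4|W|m$.

Label the token $x_j$ by the lag $a=i_0-j$. The block row that produces $y_{i_0+i}$ is then $[t(\cdot+i)]$. For a subspace $V$ of row vectors, let $\dist(f,V)^2$ be the sum of the squared distances from the rows of $[f]$ to $V$. Lemma \ref{lem:rank} gives a set $J$ of $O(mL\ell)$ lags and a complex subspace $V$ of dimension at most $k=4b+8$ with
\[
\sum_{|i|\le R}\dist\big(t(\cdot+i)\one_{J^c},V\big)^2\lesssim L\ell\varepsilon^2 .
\]
By Lemma \ref{lem:cutoff}(a), $t_\beta$ is within $\delta\norm t/\ell$ of $\sum_{|i|\le R}\psi_\beta(-i)\,t(\cdot+i)$, and the matrix of these coefficients has norm at most $\ell^{-1/2}$. Since $\delta\norm t\le\varepsilon$,
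\begin{equation}\label{eq:bands}
\sum_\beta\dist(t_\beta\one_{J^c},V)^2\lesssim L\varepsilon^2 .
\end{equation}

Let $A$ consist of the slots with $|I\cap J|>\ell/360$, so $|A|\lesssim mL$. Put $J'=J\setminus A$, $f_\beta=\chi_At_\beta$ and $V'=\chi_AV$. Multiplication by $\chi_A$ is a contraction. Also, $f_\beta\one_{J'^c}$ and $f_\beta\one_{J^c}$ differ only on $A$, by at most $\delta\norm{t_\beta}$ in norm. So \eqref{eq:bands} gives
\begin{equation}\label{eq:bands2}
\sum_\beta\dist(f_\beta\one_{J'^c},V')^2\lesssim L\varepsilon^2 .
\end{equation}

Let $v_{\beta,1},\dots,v_{\beta,d}$ be an orthonormal basis of left singular vectors of $[f_\beta]$. For each $\beta$ the rows $f_{\beta,j}=v_{\beta,j}^*[f_\beta]$ are orthogonal. We ignore those that are zero. They have two properties.
\begin{enumerate}
\item $J'$ has at most $\ell/360$ lags in each slot, so Lemma \ref{lem:sieve}(a) gives $\norm{f_{\beta,j}\one_{J'^c}}^2\ge\frac12\norm{f_{\beta,j}}^2$.
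\item The spectra of the $f_\beta$ overlap at most three times, so every row vector $w$ satisfies $\sum_{\beta,j}|\langle w,f_{\beta,j}\rangle|^2/\norm{f_{\beta,j}}^2\le3\norm w^2$.
\end{enumerate}
Apply the second property to $w\one_{J'^c}$ for each $w$ in an orthonormal basis of $V'$. With $P_{V'}$ the projection onto $V'$, this gives
\[
\sum_{\beta,j}\frac{\norm{P_{V'}(f_{\beta,j}\one_{J'^c})}^2}{\norm{f_{\beta,j}}^2}\le3k .
\]
Call $(\beta,j)$ \emph{selected} if its term exceeds $1/4$. At most $12k$ pairs are selected. For the others, the first property gives $\dist(f_{\beta,j}\one_{J'^c},V')^2\ge\frac14\norm{f_{\beta,j}}^2$.

Let $\Pi^*_\beta$ project onto the span of the selected $v_{\beta,j}$. The left side of \eqref{eq:bands2} is unchanged by a unitary change of rows, so
\[
\sum_\beta\norm{(\Id-\Pi^*_\beta)f_\beta}^2\lesssim L\varepsilon^2 .
\]
Take $A^*=A^+$, and use $\chi_A\ge1/2$ outside $A^+$.
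\end{proof}

\subsection{The Greedy Loop}\label{app:greedy}

The loop is an instance of a peeling method for low rank approximation with outliers \cite{bk}.

\begin{lemma}\label{lem:greedy}
The loop stops after $O(L)$ rounds. The kernel $u_\ell$ is supported on $O(mL^4)$ slots. The kernel $g_\ell$ has width $O(bL)$ and $\norm{g_\ell}\le\norm t$. Moreover $\norm{t-u_\ell-g_\ell}\lesssim\sqrt L\,\varepsilon$.
\end{lemma}
\begin{proof}
Suppose a round starts at value $Z>4c_1L\varepsilon^2$. We claim that it removes at least $Z/4$. Assume that the new slots remove less than $Z/4$. They were the heaviest, so the slots of $A^*$ also contribute less than $Z/4$. With the enlarged $A$, the matrices
\[
X_\beta=[(\Id-\Pi_\beta)t_\beta\one_{(A\cup A^*)^c}]
\]
therefore have total squared Frobenius norm at least $Z/2$.

Replacing $t_\beta$ by $\Pi^*_\beta t_\beta$ gives matrices of total rank at most $c_1b$, at total squared distance at most $Z(A^*,\Pi^*)<Z/4$. So the $c_1b$ largest squared singular values of the $X_\beta$ sum to at least $Z/4$. Restoring the columns in $A^*\setminus A$ can only increase singular values, and the claim follows.

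Initially $Z\le\norm t^2\le4^L\varepsilon^2$, so there are $O(L)$ rounds. At the end $|A|\lesssim mL^3$ and $\sum_\beta\rank\Pi_\beta\lesssim bL$. We have $\hat g_\ell=(\sum_\beta\hat\psi_\beta\Pi_\beta)\hat t$. The multiplier is a contraction, and on each bin it involves at most three projections. This gives the claims on $g_\ell$.

Finally, $t-u_\ell-g_\ell$ is the restriction of $\sum_\beta(\Id-\Pi_\beta)t_\beta$ to the complement of $A^+$. By Lemma \ref{lem:cutoff}(b) and the bounded overlap of spectra, its squared norm is at most
\[
12\sum_\beta\norm{(\Id-\Pi_\beta)\chi_At_\beta}^2\le12\big(Z(A,\Pi)+\delta^2\norm t^2\big)\lesssim L\varepsilon^2 .\qedhere
\]
\end{proof}

\subsection{The Convex Problem Is Feasible}\label{app:fine}

Define the regression kernel
\begin{equation}\label{eq:h}
h_a=\frac1n\sum_{i=0}^{n-1}\E\big[\hat y_ix_{i-a}^\top\big],\qquad a\in\Z_N .
\end{equation}
It does not depend on the scale. Bessel's inequality gives $\sum_a\norm{\E[e_ix_{i-a}^\top]}_F^2\le\E\norm{e_i}^2$. Averaging over $i$ and using convexity, $\norm{h-t}\le\varepsilon$.

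\begin{lemma}\label{lem:fine}
We can write $h-u_\ell-g_\ell=u'_\ell+g'_\ell$ so that \eqref{eq:convex} holds.
\end{lemma}
\begin{proof}
Drop the subscript $\ell$. On $[0,n)$ put
\[
z=\hat y-u*x-g*x=e+(t-u-g)*x .
\]
By Lemma \ref{lem:greedy}, $\E\norm z^2\lesssim nL\varepsilon^2$. For every kernel $\varphi$,
\begin{equation}\label{eq:pair}
n\re\langle h-u-g,\varphi\rangle=\sum_{i=0}^{n-1}\E\re\langle z_i,(\varphi*x)_i\rangle .
\end{equation}
Cut $[0,n)$ into at most $2n/\ell$ windows of length at most $\ell$. Fix one window $W$, and let $\Phi$ be as in Lemma \ref{lem:sieve}(b).

Let $U_\beta$ be the column space of $[Q_\beta g]$. It contains the columns of $\hat g(\omega)$ for $\omega\in\beta$. Write $\mathbf e_\omega=(e^{\ii\omega i})_{i\in W}$. Let $P$ project onto the span of the vectors $\mathbf e_{\omega_{\beta,\nu}}\otimes v$ with $v\in U_\beta$, and let $P^\perp=\Id-P$. Then $\rank P\lesssim bL^2$. By Parseval and Lemma \ref{lem:cheb},
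\begin{equation}\label{eq:leak}
\E\norm{P^\perp(g*x)_W}^2=\frac1N\sum_\omega\norm{P^\perp(\mathbf e_\omega\otimes\hat g(\omega))}_F^2\le\ell\delta^2\norm t^2 .
\end{equation}

Now decompose
\[
z_W=Pz_W-P^\perp(g*x)_W+z',\qquad z'=P^\perp(\hat y-u*x)_W ,
\]
and put $\rho_W=(\E\norm{z_W}^2)^{1/2}+\sqrt\ell\,\varepsilon$. We bound the correlation of each term with $\Phi x$.
\begin{enumerate}
\item For $Pz_W$ it is at most $\rho_W\norm{P\Phi}_F\lesssim\rho_W\sqrt{bL^2}\,\norm\Phi_2$.
\item For $P^\perp(g*x)_W$, \eqref{eq:leak} bounds it by $\sqrt\ell\,\delta\norm t\sqrt{\ell d}\,\norm\Phi_2\le\rho_W\norm\Phi_2$.
\item The vector $z'$ is produced by the decoder's procedure for $W$ with $O(\ell mL^4)$ further fixed reads, since each slot in the support of $u$ involves at most $2\ell$ tokens. By \eqref{eq:leak}, $(\E\norm{z'}^2)^{1/2}\le\rho_W$. So Lemma \ref{lem:corr} applies to it.
\end{enumerate}
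Together with Lemma \ref{lem:sieve}(b), these give
\[
|\E\re\langle z_W,\Phi x\rangle|\lesssim\rho_W\Big(\sqrt{\E|J_W|+\ell mL^4}\;\alpha_\ell(\varphi)+\sqrt{\ell bL^2}\;\gamma_\ell(\varphi)\Big).
\]
We have $\sum_W\rho_W^2\lesssim nL\varepsilon^2$ and $\sum_W\E|J_W|\le mn$. By Cauchy--Schwarz and \eqref{eq:pair},
\[
\re\langle h-u-g,\varphi\rangle\le c_2\varepsilon\sqrt{mL^5}\;\alpha_\ell(\varphi)+c_2\varepsilon\sqrt{bL^3}\;\gamma_\ell(\varphi).
\]
The norms $\alpha_\ell$ and $\gamma_\ell$ are dual to the two norms in \eqref{eq:convex}. So the right side is the support function of the compact convex set of sums $u'+g'$ that satisfy \eqref{eq:convex}. Since $\varphi$ was arbitrary, $h-u-g$ lies in that set.
\end{proof}

\subsection{Assembling the Model}\label{app:glue}

From now on $h$ is any solution of the feasibility problem.

\paragraph{Truncation.} If nonnegative numbers sum to at most $\Sigma$, then after removing the $M$ largest, the squares of the rest sum to at most $\Sigma^2/M$. At a fine scale, apply this to the slot norms of $u'_\ell$ with $M=O(mL^6/\eta^2)$. Apply it also to the pooled singular values of the $[Q_\beta g'_\ell]$ with $M=O(bL^4/\eta^2)$. By \eqref{eq:convex}, each discarded part then has norm at most $\eta\varepsilon/(4\sqrt L)$.

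Let $A_\ell$ consist of the slots that support $u_\ell$ and the retained slots of $u'_\ell$. Let $\tilde g_\ell$ be $g_\ell$ plus the retained part of $g'_\ell$. Then
\begin{equation}\label{eq:cross}
\norm{(h-\tilde g_\ell)\one_{A_\ell^c}}\le\frac{\eta\varepsilon}{2\sqrt L},\qquad|A_\ell|\lesssim\frac{mL^6}{\eta^2},\qquad\text{width of }\tilde g_\ell\lesssim\frac{bL^4}{\eta^2}.
\end{equation}
Moreover $\norm{g'_\ell}\le\norm{h-u_\ell-g_\ell}+\norm{u'_\ell}\lesssim\varepsilon\sqrt{nL^5}$, so $\norm{\tilde g_\ell}\le2^L\varepsilon$. At a scale that is not fine there are only $O(L)$ slots. There we let $A_\ell$ contain all of them and put $\tilde g_\ell=0$, so \eqref{eq:cross} still holds. The largest scale is not fine.

\paragraph{Pieces.} Call $a\in[0,n)$ \emph{isolated} if $a\in A_\ell$ at every scale. There are at most $|A_1|$ isolated lags. For any other lag let $\ell(a)$ be the largest scale with $a\notin A_\ell$. The slots of different scales are nested, so $\{a:\ell(a)=\ell\}$ is a union of slots of scale $\ell$, intersected with $[0,n)$. Call these the \emph{pieces} of scale $\ell$. The parent of each lies in $A_{2\ell}$, so there are at most $2|A_{2\ell}|$ of them. Over all scales there are $O(mL^7/\eta^2)$ pieces.

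Define $f_a=h_a$ at isolated lags, $f_a=\tilde g_{\ell(a)}(a)$ at the other lags in $[0,n)$, and $f_a=0$ elsewhere. Summing the squared errors in \eqref{eq:cross} over at most $L$ scales gives $\norm{f-h\one_{[0,n)}}\le\eta\varepsilon/2$. Hence $\norm{t-f}\le(1+\eta/2)\varepsilon$.

\paragraph{States.} Let $[a_0,a_1)$ be a piece of scale $\ell$. On it we replace $\tilde g_\ell(a)$ by
\[
\sum_{\beta,\nu}e^{\ii\omega_{\beta,\nu}(a-a_0)}G_{\beta,\nu},\qquad G_{\beta,\nu}=\frac1N\sum_{\omega\in\beta}w_{\beta,\nu}(\omega)\,e^{\ii\omega a_0}\,\widehat{\tilde g_\ell}(\omega).
\]
By Lemma \ref{lem:cheb} and Cauchy--Schwarz, this changes each value by at most $\delta\norm{\tilde g_\ell}$, and $\norm{G_{\beta,\nu}}_F\le2\norm{\tilde g_\ell}$. The total change has norm at most $\sqrt n\,\delta\,2^L\varepsilon\le\eta\varepsilon/2$. Let $t'$ be the real part of the resulting kernel. It is supported in $[0,n)$, and $\norm{t-t'}\le(1+\eta)\varepsilon$.

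It remains to realize $t'$. For each $\ell$ and $\beta$ fix an orthonormal basis of the column space of $[Q_\beta\tilde g_\ell]$. This space contains the columns of $G_{\beta,\nu}$ for every piece of scale $\ell$. For each $\nu$ and each basis vector $v$, create one state with pole $\lambda=e^{\ii\omega_{\beta,\nu}}$ and output column $v$. For each piece $[a_0,a_1)$ of scale $\ell$, feed that state with the row $v^*G_{\beta,\nu}$ at delay $a_0$ and the row $-\lambda^{a_1-a_0}v^*G_{\beta,\nu}$ at delay $a_1$. At each isolated lag $a$ use a direct tap $\re h_a$.

This model has kernel $t'$. Its delays are the endpoints of the pieces and the isolated lags, so $p\lesssim mL^7/\eta^2$. Its number of states is $6L$ times the sum of the widths of the $\tilde g_\ell$, so $r\lesssim bL^6/\eta^2$. \qed

\section{Proofs Related to Section \ref{sec:char}}\label{app:rest}

\begin{proof}[Proof of Proposition \ref{prop:bits}]
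Let $K=\lceil Mndr\rceil$, and let $H$ be a large fixed integer power of $K$. Each coordinate of $s_i$ is a linear form in $2nd$ Gaussians with coefficients at most $(n+1)M\xi$. So $(\E\norm{s_i}^4)^{1/2}\le K^{O(1)}\xi^2$.

The decoder computes $s_{-1}$ from the prompt and then follows Algorithm \ref{alg:run}. Whenever it stores a state, it clips the real and imaginary parts to $[-H\xi,H\xi]$ and rounds them to multiples of $\xi/H$. This takes $O(r\log K)$ bits. Clipping is a contraction, and it moves $s_i$ by at most $\norm{s_i}^2/(H\xi)$. Since $\norm{\mathbf\Lambda}_2\le1$, each step increases the distance between the stored and exact states by at most $\norm{s_i}^2/(H\xi)+\sqrt r\,\xi/H$. The root mean square output error is therefore at most $K^{O(1)}\xi/H\le\xi$.

In Appendix \ref{app:glue} the columns of $\mathbf C$ are unit vectors, and the entries of the $\mathbf B_j$ are at most $4\cdot2^L\varepsilon$. A width at scale $\ell$ is at most $\ell d$, so $r\le2^{O(L)}$. For $\xi=\varepsilon/n$ we can thus take $\log K=O(L)$. A model with no states needs no rounding.
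\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:char}]
For (1)$\Rightarrow$(2), apply Theorem \ref{thm:main} with $\eta=1$ and $\varepsilon=n^{-k-1}$, so that $L=O_k(\log n)$. Use $\sum_a\norm{t_a-t'_a}_F\le\sqrt n\,\norm{t-t'}$. The entries of $\mathbf B_j$ and $\mathbf C$ were bounded in the previous proof, and those of $\mathbf S_j$ are at most $1+\varepsilon$. For (2)$\Rightarrow$(1), take the model for $k+1$ and apply Proposition \ref{prop:bits} with $\xi=n^{-k-1}$. The last claim is Young's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The kernel \eqref{eq:h} satisfies $\norm{h-t}\le1/2$, so $\langle h,t\rangle\ge1/2$. Also $\E\norm{\hat y}^2\le9n/4$. Cut $[0,n)$ into at most $2n/\ell$ windows of length at most $\ell$. Apply Lemmas \ref{lem:corr} and \ref{lem:sieve}(b) to $z=\hat y_W$ and $\varphi=t$, and sum over the windows by Cauchy--Schwarz. This gives
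\[
\frac n2\le n\langle h,t\rangle=\sum_W\E\langle\hat y_W,(t*x)_W\rangle\lesssim n\big(\sqrt m\,\alpha_\ell(t)+\sqrt b\,\gamma_\ell(t)\big).\qedhere
\]
\end{proof}

\end{document}
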